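\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}\newcommand{\C}{\mathbb{C}}\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cF}{\mathcal{F}}\newcommand{\fM}{\mathfrak{M}}
\DeclareMathOperator{\sigm}{sigm}\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\ELU}{ELU}\DeclareMathOperator{\TeLU}{TeLU}
\DeclareMathOperator{\Swish}{Swish}\DeclareMathOperator{\Mish}{Mish}
\DeclareMathOperator{\GELU}{GELU}\DeclareMathOperator{\softplus}{softplus}

\title{The Simulation Order of Activation Functions:\\ A Strict Hierarchy from ReLU to GELU}
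\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which of the standard activation functions can replace which. Write $\psi\preceq\phi$ if every $\psi$-network can be approximated arbitrarily well by $\phi$-networks that are wider and deeper by only a constant factor. We prove
\[
\ReLU\equiv\text{leaky-ReLU}\prec\ReLU^2\prec\ELU\prec\TeLU\prec\Swish\prec\Mish\equiv\tanh\equiv\text{sigmoid}\prec\GELU,
\]
and we show that softplus lies strictly above the sigmoid and is incomparable with GELU. The separations hold at every finite width and depth, with unrestricted real weights. For the infinite family of gated units $A(x)\sigm(Q(x))$, with polynomials $A,Q$ such that $\gcd(A,Q')=1$, we reduce simulation exactly to membership in a polynomial ideal. It follows that every finite partial order occurs among activations, so no finite list of numerical scores, compared coordinatewise, represents the order. We also study the weights needed for accuracy $\varepsilon$. Weights polynomial in $1/\varepsilon$ suffice along the chain up to the sigmoid. At fixed size, GELU needs weights $\exp(\varepsilon^{-\Theta(1)})$ to simulate ELU, TeLU, Swish, Mish or $\tanh$.
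\end{abstract}

\section{Introduction}

Deep networks are built from many different nonlinearities, and several of the popular ones have almost the same graph. A taxonomy of activations should say which of them are interchangeable and which are not. Mali, Hall, Williams and Richards \cite{mali} propose a taxonomy based on nine Gaussian, asymptotic and variational statistics, and apply it to eight activations. Their classes put Swish, GELU, Mish and TeLU together and keep $\tanh$ and the sigmoid apart. These statistics describe how signals pass through a random layer. They leave open whether networks built from one activation can compute what networks built from another can.

\medskip\noindent\textbf{From signatures to simulation.}
We say that $\phi$ \emph{simulates} $\psi$ if $\phi$-networks of one fixed size approximate $\psi$ to any accuracy. This is exactly the condition under which all approximation bounds for $\psi$-networks transfer to $\phi$-networks at a constant cost in width and depth. Zhang, Lu and Zhao \cite{zlz} proved that all the usual activations simulate ReLU, and Gribonval et al.\ \cite{gribonval} compared piecewise polynomial activations. To our knowledge, no strict inequality between two of the standard smooth activations was known.

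The difficulty is that weights may diverge. Limits of networks of fixed size include functions that are not networks \cite{petersen,mahan}, such as products, derivatives and exponentials. A separation must exclude every such limit, with weights diverging at any combination of rates.

\medskip\noindent\textbf{A strict hierarchy.}
The eight activations of \cite{mali} turn out to be totally ordered:
\[
\ReLU\equiv\text{leaky-ReLU}\;\prec\;\TeLU\;\prec\;\Swish\;\prec\;\Mish\equiv\tanh\equiv\sigm\;\prec\;\GELU .
\]
The four smooth rectifiers occupy four different levels, and Mish is equivalent to the saturating activations. Although $\Swish(x)=x\sigm(x)$, no Swish architecture approximates the sigmoid arbitrarily well on any interval.

The separations have two steps. First we replace a diverging sequence of weights by one vector of formal series, which shows that an analytic limit is an exact formula. Then we evaluate formulas at points that are algebraically consistent but do not exist in the complex plane. For example, at a point where $x=0$ and $e^x=-1$, every formula made from Swish is finite, while the sigmoid has a pole.

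\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{Classification:} all simulation relations among eleven standard activations (Theorem~\ref{thm:main}).
\item \textbf{Gated units:} a necessary and sufficient algebraic criterion for an infinite family (Theorem~\ref{thm:gated}).
\item \textbf{No finite scoring system:} the simulation order has infinite order dimension (Corollary~\ref{cor:dim}).
\item \textbf{Weight growth:} an exponential gap between GELU and the other simulators (Theorems~\ref{thm:poly} and~\ref{thm:exp}).
\end{enumerate}

\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} gives definitions and the external results we use. Section~\ref{sec:limits} reduces limits to formulas, and Section~\ref{sec:gated} develops the algebraic obstruction. Section~\ref{sec:class} proves the classification and Section~\ref{sec:weights} the weight bounds. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and limitations.

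\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and Simulation}

An \emph{architecture} is a finite list of layer widths. A \emph{$\phi$-network} alternates affine maps with coordinatewise applications of $\phi$, and begins and ends with an affine map. The word \emph{weights} includes biases.

\begin{definition}[Simulation order]
Let $\cN(\phi)$ be the set of maps $\R^d\to\R^k$, for all $d,k$, that are locally uniform limits of $\phi$-networks with a common architecture. We write $\psi\preceq\phi$ if $\psi\in\cN(\phi)$. We write $\psi\equiv\phi$ if also $\phi\preceq\psi$, and $\psi\prec\phi$ if not.
\end{definition}

\paragraph{Standing assumptions.}
Activations are continuous and have a nonzero derivative at some point. A difference quotient there shows that the identity is a limit of one-neuron networks. Networks can therefore be padded in depth and run in parallel. So $\cN(\phi)$ is closed under composition, tupling and affine combinations, and $\preceq$ is transitive.

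\begin{proposition}[Meaning of the order]
Let $E_\phi(f;w,l)$ be the infimum of the uniform error with which $\phi$-networks of width at most $w$, with at most $l$ hidden layers, approximate $f$. Then $\psi\preceq\phi$ if and only if there is $C$ such that
\[
E_\phi(f;Cw,Cl)\le E_\psi(f;w,l)
\]
for all $w,l$ and all continuous $f$ on compact subsets of any $\R^d$.
\end{proposition}

\begin{proof}
If $\psi\preceq\phi$, replace each $\psi$-neuron by its approximants. Conversely, take $w=l=1$ and $f=\psi|_{[-t,t]}$, and let $t\to\infty$. Only finitely many architectures occur, so one occurs infinitely often.
\end{proof}

\paragraph{Notation.}
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and
\[
\begin{gathered}
\sigm(x)=(1+e^{-x})^{-1},\qquad \softplus(x)=\log(1+e^x),\qquad \Swish(x)=x\sigm(x),\\
\Mish(x)=x\tanh(\softplus(x)),\qquad \TeLU(x)=x\tanh(e^x),\qquad \GELU(x)=x\Phi(x).
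\end{gathered}
\]
ELU equals $x$ for $x\ge0$ and $e^x-1$ for $x<0$. Leaky-ReLU has negative-side slope $\alpha\in(0,1)$. A \emph{gated unit} is a function $A(x)\sigm(Q(x))$ with $A,Q\in\R[x]$, $A\ne0$ and $Q$ nonconstant. The sigmoid and Swish are gated units.

\subsection{Transseries and Transfer}

Let $\T\supset\R$ be the real closed field of grid-based transseries \cite{hoeven} in a positive infinite variable $X$. We use the following properties.

\begin{itemize}
\item[(T1)] Elements are series $\sum_{\mathfrak m}c_{\mathfrak m}\mathfrak m$ with real coefficients, over an ordered multiplicative group $\fM$ of monomials. Supports are countable and reverse well-ordered, the sign of a series is that of its leading coefficient, and subseries belong to $\T$. Infinitesimals can be substituted into any real formal power series, compatibly with products and composition. Each coefficient of a product or substitution is a finite sum (Neumann's lemma).
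\item[(T2)] There is an ordered group isomorphism $\exp:(\T,+)\to(\T_{>0},\cdot)$ with $\exp u>u^n$ for $u>n^2$. Split $u=u_\infty+u_0+\delta$ into its terms with monomials above, equal to and below $1$. Then $\exp u=\mathfrak m\,e^{u_0}\sum_n\delta^n/n!$, where $\mathfrak m=\exp u_\infty$ is a monomial.
\end{itemize}

Let $\R_{\rm an,exp}$ be the real field with $\exp$ and all restricted analytic functions. A structure is \emph{o-minimal} if each definable subset of the line is a finite union of points and intervals. In a definable family of functions of one variable, the number of intervals of monotonicity is then uniformly bounded.

\begin{theorem}[van den Dries, Macintyre and Marker \cite{dmm94,dmm97}]\label{thm:transfer}
The structure $\R_{\rm an,exp}$ is o-minimal. With restricted analytic functions interpreted by their Taylor series, $\T$ satisfies its axioms and is an elementary extension: both structures satisfy the same first-order sentences with real parameters.
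\end{theorem}

The tail of $\Phi$ has a divergent expansion and needs a larger structure. We use the next lemma only when GELU is the \emph{simulating} activation in a lower bound. The ordering of the eight activations of \cite{mali} does not depend on it.

\begin{lemma}[Transfer with Gaussian tails]\label{lem:gauss}
There is an o-minimal expansion of $\R_{\rm an,exp}$ that defines $\Phi$ and has $\T$ as an elementary extension, in such a way that for positive infinite $v\in\T$,
\begin{equation}\label{eq:mills}
\Phi(-v)=\varphi(v)M(v),\qquad M(v)=\sum_{n\ge0}(-1)^n(2n-1)!!\,v^{-2n-1}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The structure.} For real $v>0$, a change of variables gives $\Phi(-v)=\varphi(v)m(1/v)$, where
\[
m(y)=yE(y^2),\qquad E(w)=\int_0^\infty e^{-s}(1+2ws)^{-1/2}\,ds .
\]
The function $E$ is a Borel sum in the positive real direction. It is therefore definable on bounded intervals in the polynomially bounded o-minimal structure $\R_{\mathcal G}$ of \cite{ds}, which also defines all restricted analytic functions. The smooth functions locally definable in $\R_{\mathcal G}$ form a quasianalytic class $\mathcal Q$ \cite{miller}. It contains $m$ and is closed under composition, implicit functions and division by a coordinate.

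Let $\R_{\mathcal Q}$ be the real field with the restricted $\mathcal Q$-functions, the reciprocal and roots. Interpret the $\mathcal Q$-functions in $\T$ by Taylor series. By Rambaud \cite{rambaud} and Nowak \cite{nowak}, the universal theory of $\R_{\mathcal Q}$ eliminates quantifiers. So $\T$ is an elementary extension once every existential sentence true in $\T$ is true in $\R_{\mathcal Q}$.

\emph{Existential sentences.} Introduce a variable for each subterm. Write each witness as a real number plus an infinitesimal, or as the reciprocal of an infinitesimal, and clear denominators. We obtain $\mathcal Q$-germs $h_1,\dots,h_r$ at $0$ and an infinitesimal point $\delta\in\T^n$. We need real points arbitrarily near $0$ where the $h_j$ have the same signs as at $\delta$.

By resolution of singularities \cite{bm}, after a finite composition $\pi$ of blow-ups with smooth centers, each nonzero $h_j\circ\pi$ is locally a monomial times a unit. The point $\delta$ lifts through each blow-up: divide its coordinates normal to the center by one of largest absolute value, and recenter at the real parts. If all these coordinates vanish, choose any real direction. Thus $\delta=\pi(\eta)$ for an infinitesimal $\eta$ in a chart where the $h_j\circ\pi$ have that form. Their signs depend only on the signs of the coordinates of $\eta$. Any small real point with those coordinate signs has the required image under $\pi$.

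\emph{The exponential.} By \cite[Theorem B and its proof]{ds}, $(\R_{\mathcal Q},\exp)$ is o-minimal. Its theory is axiomatized by that of $\R_{\mathcal Q}$, the first sentence of (T2), and agreement with the restricted exponential. Hence $\T$ remains an elementary extension. The Taylor series of $m$ gives \eqref{eq:mills}.
\end{proof}

\subsection{Independence of Exponentials}

\begin{theorem}[Ax \cite{ax}]\label{thm:ax}
In a differential field of characteristic zero with field of constants $k$, let $y_j\ne0$ and $y_j'=u_j'y_j$ for $1\le j\le n$. If $u_1,\dots,u_n$ are $\Q$-linearly independent modulo $k$, then $k(u_1,\dots,u_n,y_1,\dots,y_n)$ has transcendence degree at least $n+1$ over $k$.
\end{theorem}

\section{From Limits to Formulas}\label{sec:limits}

\begin{definition}[Formulas]
For real analytic $\phi$, let $\cF(\phi)$ be the smallest set of functions $\R\to\R$ that contains $x$ and the constants and is closed under sums, products, $u\mapsto e^u$, and $u\mapsto\phi^{(n)}(u)$ for all $n\ge0$. Put $\cF(\ELU):=\cF(\exp)$.
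\end{definition}

Division is not among these operations. Every formula is real analytic on $\R$.

\subsection{Formulas Are Limits}

\begin{lemma}[Basic limits]\label{lem:basic}
Let $\phi$ be ELU, TeLU, Mish, softplus, GELU or a gated unit. Then $\cN(\phi)$ contains multiplication, $\exp$, and all of $\cF(\phi)$.
\end{lemma}

\begin{proof}
At a point $b$ where $\phi$ is analytic and $\phi''(b)\neq0$,
\[
\frac{\phi(b+hx)+\phi(b-hx)-2\phi(b)}{h^2\phi''(b)}\to x^2\qquad(h\to0),
\]
and polarization gives multiplication. For smooth $\phi$, difference quotients give each $\phi^{(n)}$. It remains to obtain $\exp$. Let $s\to\infty$.

For ELU, $e^s(\phi(x-s)+1)=e^x$ when $x\le s$. For the sigmoid and softplus, $e^s\phi(x-s)=e^x+O(e^{2x-s})$. TeLU, Swish and Mish satisfy $\phi(y)=ye^y+O(|y|e^{2y})$ as $y\to-\infty$, so for $|x|\le s/2$,
\begin{equation}\label{eq:tail}
e^s\phi(x-s)-e^{s+1}\phi(x-s-1)=e^x+O(se^{2x-s}).
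\end{equation}
For a general gated unit we may pass to $A-\phi=A\sigm(-Q)$, so assume $Q(s)\to-\infty$. Then $\phi(s+x/Q'(s))/\phi(s)\to e^x$. For $\phi=\GELU$,
\begin{equation}\label{eq:gelu}
4\varphi=(2-x^2)\phi''-x\phi''',\qquad \Phi=\phi'-x\varphi,\qquad
\frac{\varphi(s-x/s)}{\varphi(s)}=e^{x-x^2/(2s^2)} .
\end{equation}
Changing $s$ changes only affine maps. So the last expression lies in the closure of a single architecture for all $s$, and so does its limit $e^x$.
\end{proof}

\subsection{Analytic Limits Are Formulas}

\begin{proposition}[Reduction to formulas]\label{prop:limit}
Let $f$ be real analytic on an open interval $I$. Suppose that $f$ is the almost everywhere limit on $I$ of $\phi$-networks with a common architecture.
\begin{enumerate}
\item[(i)] If $\phi$ is ELU, TeLU, softplus or a gated unit, then $f$ is the restriction of an element of $\cF(\phi)$.
\item[(ii)] If $\phi=\GELU$, then near some point $f$ equals an expression built from $x$, real constants, the four arithmetic operations, $\exp$ and $\Phi$.
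\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: one network with weights in $\T$.}
The output $F_\theta(x)$ of the architecture is definable in $(x,\theta)$, in the structure of Theorem~\ref{thm:transfer} or Lemma~\ref{lem:gauss}. Its number of intervals of monotonicity is bounded independently of $\theta$. So a subsequence of the approximants is monotone on a common subinterval of $I$. Since $f$ is continuous, that subsequence converges uniformly on a smaller compact interval $J$.

The restriction $f|_J$ is definable, so the sentence
\[
\forall\varepsilon>0\ \exists\theta\ \forall x\in J:\ |F_\theta(x)-f(x)|<\varepsilon
\]
holds in $\T$. Take $\varepsilon=1/X$. We obtain one vector $\theta$ over $\T$ such that, for every real $x\in J$, the constant term of the series $F_\theta(x)$ is $f(x)$.

\emph{Step 2: its coefficients.}
Let $k\subset\R$ be a countable field containing $\sqrt{2\pi}$, all coefficients of the entries of $\theta$, and, for a gated unit, the coefficients of $A$ and $Q$. Fix a real $x\in J$. Let $R_x\subset\R$ be the set of values at $x$ of formulas with constants in $k$. In case (ii), use instead all expressions of the stated kind, with constants in $k$, that are defined at $x$.

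Let $S\subset\T$ be the set of series whose coefficients all lie in $R_x$; the monomials are unrestricted. By (T1), $S$ is a ring, and it is closed under substituting its infinitesimal elements into power series with coefficients in $R_x$. By (T2), it is closed under $\exp$.

We claim that $u\in S$ implies $\phi(u)\in S$. For ELU, $\phi(u)$ is $u$ or $e^u-1$. For the other activations and finite $u=u_0+\delta$, we have $\phi(u)=\sum_n\phi^{(n)}(u_0)\delta^n/n!\in S$. Now let $u$ be infinite.
\begin{itemize}
\item For any infinite $v\in S$, $\sigm(v)$ is a power series in $e^{-|v|}$ with integer coefficients. Taking $v=Q(u)$ handles gated units.
\item We have $\softplus(u)=\max(u,0)+\log(1+e^{-|u|})\in S$.
\item If $u>0$, then $\TeLU(u)=u(2\sigm(2e^u)-1)$ with $2e^u$ infinite. If $u<0$, then $\tanh(e^u)$ is a power series with rational coefficients in the infinitesimal $e^u$.
\item For GELU, $R_x$ is a field, so $S$ is a field by the geometric series. Apply \eqref{eq:mills} and $\Phi(u)=1-\Phi(-u)$.
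\end{itemize}
This proves the claim. Since $x$ and the weights lie in $S$, so does $F_\theta(x)$. Hence $f(x)\in R_x$.

\emph{Step 3: counting.}
There are only countably many expressions with constants in $k$. One of them therefore equals $f$ at uncountably many points of $J$. One of these points is an accumulation point of the others, and both functions are analytic near it, so they agree near it. In case (i) they agree on all of $I$.
\end{proof}

\section{Twisted Evaluations and Gated Units}\label{sec:gated}

We now need a way to prove that a function is not a formula. The idea is to keep all differential equations and change the initial values of the exponentials.

\subsection{Twisted Evaluations}

Let $\mathcal A$ be the ring of real analytic functions on $\R$. Fix a nonconstant $P\in\R[x]$, a point $a\in\C$ and an integer $k\ge1$. Put $\Lambda=\C[c]/(c^k)$. A formal Laurent series in $\Lambda((z))$ is invertible exactly when its reduction modulo $c$ is nonzero.

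Choose an injective $\Q$-linear map $\lambda:\mathcal A\to\C$ that fixes the real constants and has $\lambda(P)=i\pi$. To do so, take a $\Q$-linear complement of $\R$ in $\mathcal A$ that contains $P$. Its dimension is at most the continuum, so it embeds in $i\R$ with $P\mapsto i\pi$. By injectivity,
\begin{equation}\label{eq:odd}
e^{\lambda(v)}=-1\quad\Longleftrightarrow\quad v=qP\ \text{ for an odd integer }q .
\end{equation}

\begin{definition}[Towers and twisted evaluations]
A \emph{tower} is a sequence $u_1,\dots,u_n\in\mathcal A$, $\Q$-linearly independent modulo constants, such that $u_j\in K_{j-1}$, where
\[
K_j=\R(x)\big(e^{qu_i}: i\le j,\ q\in\Q\big).
\]
Let $\iota:K_n\to\Lambda((z))$ be an $\R$-algebra homomorphism that carries $d/dx$ to $d/dz$ and has $\iota x=a+c+z$. Call $u\in K_n$ \emph{regular} if $\iota u\in\Lambda[[z]]$. Call $\iota$ a \emph{twisted evaluation} if every $u\in\R+\sum_j\Q u_j$ is regular and satisfies
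\begin{equation}\label{eq:twist}
\iota(e^u)=e^{\lambda(u)}\exp\big(\iota u-(\iota u)(0)\big).
\end{equation}
\end{definition}

The empty tower has a twisted evaluation, since nonzero polynomials in $a+c+z$ are invertible. In any tower the $u_j$ are algebraic over $\R(x,e^{u_1},\dots,e^{u_n})$. By Theorem~\ref{thm:ax}, these $n+1$ generators are algebraically independent. Thus $K_n$ is an increasing union of purely transcendental extensions of $\R(x)$. In particular, $\R(x)$ is algebraically closed in $K_n$.

\begin{lemma}[Extension]\label{lem:extend}
Let $\iota$ be a twisted evaluation on $K_n$ and let $u\in K_n\cap\mathcal A$ be regular. Then $\iota$ extends to a twisted evaluation on a tower field that contains $e^u$, with \eqref{eq:twist} holding for $\pm u$.
\end{lemma}

\begin{proof}
If $u\in\R+\sum_j\Q u_j$, there is nothing to do. Otherwise append $u_{n+1}=u$. Since $e^u$ is transcendental over $K_n$, the ring $K_n[e^{qu}:q\in\Q]$ is the group algebra of $\Q$ over $K_n$. So \eqref{eq:twist}, applied to the multiples $qu$, defines a differential homomorphism on this ring.

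Let bars denote images modulo $c$ in $\C((z))$, and let $y_j=\overline{e^{u_j}}$. If a rational combination $\sum q_j\bar u_j$ is constant, then $\sum q_ju_j'=0$, because a homomorphism from the field $K_n$ is injective. Hence all $q_j$ vanish. Theorem~\ref{thm:ax} in $\C((z))$ now shows that $z,y_1,\dots,y_{n+1}$ are algebraically independent over $\C$. So $y_{n+1}$ is transcendental over the image of $K_n$. Every nonzero element of the group algebra therefore has a nonzero image modulo $c$, and maps to a unit. The homomorphism extends to the fraction field $K_{n+1}$.
\end{proof}

\subsection{An Exact Criterion}

\begin{theorem}[Gated units]\label{thm:gated}
Let $\phi=A\sigm(Q)$ and $\psi=B\sigm(P)$ be gated units, with $\gcd(A,Q')=1$. Let $\mathfrak a\subset\R[x]$ be the ideal generated by
\[
\big\{A(u):\ u\in\R[x],\ Q(u)=qP\text{ for some odd integer }q\big\},
\]
with $\mathfrak a=0$ if this set is empty. Then $\psi\preceq\phi$ if and only if $B\in\mathfrak a$.
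\end{theorem}

\begin{proof}
\emph{Sufficiency.} If $Q(u)=qP$ with $q$ odd, then
\[
A(u)\sigm(P)=\phi(u)\,\frac{1+e^{-qP}}{1+e^{-P}},
\]
and the fraction is a Laurent polynomial in $e^{P}$. Hence $B\in\mathfrak a$ implies $\psi\in\cF(\phi)$, and Lemma~\ref{lem:basic} applies.

\emph{Necessity.} Suppose that $B\notin\mathfrak a$ and $\psi\preceq\phi$. Since $\mathfrak a$ is principal, there are $a\in\C$ and $k\ge1$ such that $(x-a)^k$ divides every element of $\mathfrak a$ but does not divide $B$. Use twisted evaluations with these $P,a,k$. By Proposition~\ref{prop:limit}, $\psi\in\cF(\phi)$. We go through the subformulas of $\psi$ in order and extend the evaluation so that each is regular.

Sums and products preserve regularity, and Lemma~\ref{lem:extend} handles exponentials. Consider $\phi^{(n)}(u)$, where $u$ is regular. Put $v=Q(u)$ and extend the evaluation to $e^{v}$. The function $\phi^{(n)}(u)$ is a polynomial in $u$ and $(1+e^{-v})^{-1}$, so it lies in the tower field. If $e^{\lambda(v)}\ne-1$, then $\iota(1+e^{-v})$ is a unit of $\Lambda[[z]]$, and $\phi^{(n)}(u)$ is regular.

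Otherwise \eqref{eq:odd} gives $Q(u)=qP$ with $q$ odd. Then $u$ is integral over $\R[x]$. As $\R(x)$ is algebraically closed in the tower field, $u$ is a polynomial, and it is nonconstant. So $A(u)\in\mathfrak a$, and $w_0=u(a+c)\in\Lambda$ satisfies $A(w_0)=0$. Since $\gcd(A,Q')=1$, the element $Q'(w_0)$ is a unit. Therefore
\[
h(w)=\frac{A(w_0+w)}{1-\exp\big(Q(w_0)-Q(w_0+w)\big)}
\]
belongs to $\Lambda[[w]]$: the numerator is divisible by $w$, and the denominator is $w$ times a unit. By \eqref{eq:twist}, $\iota(\phi(u))=h(\iota u-w_0)$. Differentiate repeatedly and divide each time by $\iota(u')$, which is invertible in $\Lambda((z))$. This gives $\iota(\phi^{(n)}(u))=h^{(n)}(\iota u-w_0)\in\Lambda[[z]]$.

Thus $\psi$ is regular. Extend the evaluation to $e^P$, apply $\iota$ to $(1+e^{-P})\psi=B$, and set $z=0$. The left side vanishes, so $B(a+c)=0$ in $\Lambda$. This says that $(x-a)^k$ divides $B$, a contradiction.
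\end{proof}

\begin{corollary}[Examples]\label{cor:examples}
\begin{enumerate}
\item[(i)] $\sigm\succ x\sigm(x)\succ x^2\sigm(x)\succ\cdots$.
\item[(ii)] For $m,n\ge1$, $\sigm(x^m)\preceq\sigm(x^n)$ if and only if $n$ divides $m$.
\item[(iii)] The $\tanh$ approximation to GELU \cite{gelu}, which has the form $g(x)=x\sigm(\alpha x+\beta x^3)$ with $\alpha,\beta>0$, is strictly below the sigmoid and is incomparable with Swish.
\end{enumerate}
\end{corollary}

\begin{proof}
For $A=x^k$ and $Q=P=x$, the ideal is $(x^k)$. For (ii), the equation $u^n=qx^m$ has a polynomial solution for some odd $q$ exactly when $n\mid m$. For (iii), the target $g$ gives the ideal $(1)$ with the sigmoid and $(\alpha x+\beta x^3)$ with Swish. With $g$ as simulator and $P=x$, the ideal is zero.
\end{proof}

\begin{corollary}[No finite scoring system]\label{cor:dim}
Every finite partial order embeds in the simulation order. For no finite $r$ is there a map $\mathcal S$ from activations to $[-\infty,\infty]^r$ such that $\psi\preceq\phi$ exactly when $\mathcal S(\psi)\le\mathcal S(\phi)$ coordinatewise.
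\end{corollary}

\begin{proof}
Every finite partial order embeds in reversed divisibility, so the first claim follows from (ii). For the second we use the standard example of \cite{dm}. Let $N$ be a product of distinct primes $p_0,\dots,p_r$. Put $\phi_i=\sigm(x^{p_i})$ and $\psi_i=\sigm(x^{N/p_i})$, so that $\psi_i\preceq\phi_j$ exactly when $i\ne j$. For each $i$, some coordinate $s$ of $\mathcal S$ has $s(\psi_i)>s(\phi_i)$. Two indices $i\neq j$ share such a coordinate. Then $s(\psi_i)>s(\phi_i)\ge s(\psi_j)>s(\phi_j)\ge s(\psi_i)$, which is impossible.
\end{proof}

\section{Classification of the Standard Activations}\label{sec:class}

\begin{theorem}[The hierarchy]\label{thm:main}
We have
\begin{equation}\label{eq:chain}
\begin{aligned}
\ReLU\equiv\text{\rm leaky-ReLU}&\prec\ReLU^2\prec\ELU\prec\TeLU\prec\Swish\\
&\prec\Mish\equiv\tanh\equiv\sigm\prec\softplus .
\end{aligned}
\end{equation}
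Moreover $\sigm\prec\GELU$, and GELU and softplus are incomparable.

If $\psi$ and $\phi$ are among these eleven activations, $\psi$ is analytic and $\psi\not\preceq\phi$, then for every architecture and every bounded open interval $I\neq\emptyset$,
\[
\inf\big\{\|\psi-F\|_{L^1(I)}:\ F\text{ is a $\phi$-network of that architecture}\big\}>0 .
\]
\end{theorem}

The next two subsections prove the theorem.

\subsection{Simulations}\label{sec:sim}

We use Lemma~\ref{lem:basic} throughout.

\paragraph{Up to the sigmoid.}
ReLU and leaky-ReLU are each a linear combination of the other and its reflection. A difference quotient of $\ReLU^2$ gives ReLU. If $\phi$ is ELU, TeLU, Swish, Mish, softplus or GELU, then $\phi-\ReLU$ is bounded, so $\phi(sx)/s=\ReLU(x)+O(1/s)$. Squaring gives $\ReLU^2\preceq\ELU$. The identities
\begin{gather*}
\ELU(x)=\ReLU(x)+e^{-\ReLU(-x)}-1,\qquad \TeLU(x)=xe^{-x}\Swish(2e^x)-x,\\
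\Swish(x)=x\sigm(x),\qquad \tanh(x)=2\sigm(2x)-1,\qquad \sigm=\softplus'
\end{gather*}
give $\ELU\preceq\TeLU\preceq\Swish\preceq\sigm\equiv\tanh\preceq\softplus$.

\paragraph{Mish is equivalent to the sigmoid.}
Put $y=e^x$ and $r(x)=1/(y^2+2y+2)$, so that $\Mish(x)=x-2xr(x)$. The factorization $y^4+4=(y^2+2y+2)(y^2-2y+2)$ gives
\[
r(x)=\tfrac14(y^2-2y+2)\sigm(\log4-4x),
\]
so $\Mish\preceq\sigm$. Conversely, $\rho(x)=xr(x)$ lies in $\cN(\Mish)$. Since $r(\log2-x)=y^2r(x)/2$,
\[
(\log 2)\,r(x)=\rho(x)+2y^{-2}\rho(\log2-x),
\]
so $r\in\cN(\Mish)$. Finally, $r(3x-\log2)=4/(y^6+4y^3+8)$ and
\[
y^6+4y^3+8=(y^2-2y+2)(y^4+2y^3+2y^2+4y+4).
\]
Hence
\[
\sigm(\log4-4x)=r(x)\,r(3x-\log2)\,(y^4+2y^3+2y^2+4y+4),
\]
and $\sigm\preceq\Mish$.

\paragraph{GELU can divide.}
By the asymptotics of the Mills ratio, uniformly for $u\ge1$,
\begin{equation}\label{eq:divide}
\sqrt{2\pi}\,s\,\Phi(-su)\,e^{s^2u^2/2}=\frac1u+O(s^{-2}).
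\end{equation}
Take $u=1+e^{-x}$. By \eqref{eq:gelu}, the left side lies in the closure of one GELU architecture for all $s$. Thus $\sigm\preceq\GELU$.

\subsection{Separations}

By transitivity it suffices to prove the seven statements in Table~\ref{tab:sep}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Simulator & Cannot simulate & Property of its analytic limits\\
\midrule
ReLU & $\ReLU^2$ & affine\\
$\ReLU^2$ & ELU & polynomial\\
ELU & TeLU & entire\\
TeLU & Swish & regular where $x=1$, $e^x=-1$\\
Swish & sigmoid & regular where $x=0$, $e^x=-1$\\
softplus & GELU & elementary\\
GELU & softplus & single-valued\\
\bottomrule
\end{tabular}
\caption{The obstructions behind Theorem~\ref{thm:main}.}\label{tab:sep}
\end{table}

\paragraph{ReLU and $\ReLU^2$.}
With one input and a fixed architecture, these networks are piecewise polynomial with bounded degree and a bounded number of pieces. For ReLU the pieces are affine. Every interval therefore has a subinterval on which a given limit is polynomial, respectively affine. This excludes ELU on $(-1,0)$ and $\ReLU^2$ on $(0,1)$, respectively.

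\paragraph{ELU.}
Elements of $\cF(\ELU)$ extend to entire functions, while TeLU has a pole at $\log(\pi/2)+i\pi/2$. Apply Proposition~\ref{prop:limit}.

\paragraph{TeLU.}
If $\Swish\preceq\TeLU$, then $\Swish\in\cF(\TeLU)$. Use twisted evaluations with $P=x$, $a=1$ and $k=1$, and go through the subformulas as in Theorem~\ref{thm:gated}. For a subformula $\TeLU^{(n)}(u)$ with $u$ regular, extend the evaluation to $e^u$ and then to $e^{v}$, where $v=2e^u$. The subformula is a polynomial in $u$, $e^u$ and $(1+e^{-v})^{-1}$. The function $v$ is positive on $\R$, so it is not a multiple of $x$. By \eqref{eq:odd}, the subformula is regular. Hence Swish is regular, and evaluating $(1+e^{-x})\Swish(x)=x$ at $z=0$ gives $0=1$.

\paragraph{Swish.}
This is Corollary~\ref{cor:examples}(i).

\paragraph{Softplus.}
Elements of $\cF(\softplus)$ are elementary functions. By Liouville's theorem \cite{rosenlicht}, $\Phi$ is not elementary, so neither is $x\Phi(x)$. Apply Proposition~\ref{prop:limit}.

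\paragraph{GELU.}
An expression $g$ as in Proposition~\ref{prop:limit}(ii) is holomorphic on $\C\setminus Z$ for some closed countable set $Z$. This follows by induction. Such a domain is connected, $\exp$ and $\Phi$ are entire, and a denominator that is not identically zero adds only its isolated zeros to $Z$. If $g=\softplus$ near a real point, then $g'=\sigm$ wherever both are holomorphic. Choose a small circle about $i\pi$ that misses $Z$. The integral of $g'$ around it is $0$, and that of $\sigm$ is $2\pi i$. This is a contradiction.

\paragraph{The $L^1$ statement.}
Suppose that the infimum is zero. We may replace $\phi$ by the sigmoid if it is Mish or $\tanh$, and by ELU if it is piecewise polynomial. The infimum is still zero for some architecture, and still $\psi\not\preceq\phi$. A sequence of approximants converges to $\psi$ almost everywhere on $I$. If $\phi\ne\GELU$, then Proposition~\ref{prop:limit}(i) and analyticity give $\psi\in\cF(\phi)\subset\cN(\phi)$, a contradiction. If $\phi=\GELU$, then $\psi=\softplus$, which the previous paragraph excludes. This proves Theorem~\ref{thm:main}.\qed

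\section{Weight Growth}\label{sec:weights}

\subsection{Polynomial Weights Along the Chain}

\begin{theorem}[Polynomial weights]\label{thm:poly}
For each relation $\psi\preceq\phi$ in \eqref{eq:chain} there are an architecture and a constant $C$ with the following property. For every $t\ge2$, some $\phi$-network of that architecture, with weights bounded by $t^C$, is within $1/t$ of $\psi$ on $[-t,t]$.
\end{theorem}

\begin{proof}
The activations and multiplication have values and Lipschitz constants polynomial in $t$ on sets of polynomial radius. The same is true of $\exp$ on intervals of radius $O(\log t)$. Approximation with polynomial weights and inverse polynomial error therefore survives any fixed number of compositions on such sets.

The difference quotients above have this property when the step is a large negative power of $t$. So does $\phi(sx)/s$ when $s$ is a large power of $t$. For the sigmoid we obtain ReLU through Swish. The tail approximations to $\exp$ for ELU and the sigmoid, and \eqref{eq:tail}, have the property when $s$ is a large multiple of $\log t$.

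It remains to keep the arguments of $\exp$ logarithmic. Use ReLU to clip $x$ to $\bar x\in[-T,T]$, where $T$ is a large multiple of $\log t$. For $\psi$ equal to ELU, TeLU, Swish or Mish,
\[
\psi(x)=\ReLU(x)+\psi(\bar x)-\ReLU(\bar x)+O(Te^{-T}),
\]
and $\sigm(x)=\sigm(\bar x)+O(e^{-T})$. Apply the identities of Section~\ref{sec:sim} at $\bar x$.
\end{proof}

\subsection{Exponential Weights for GELU}

\begin{theorem}[Exponential weights]\label{thm:exp}
Let $\psi$ be ELU, TeLU, Swish, Mish, $\tanh$ or the sigmoid. Consider GELU networks within $\varepsilon$ of $\psi$ on $[-1,1]$.
\begin{enumerate}
\item[(i)] For some architecture and some $C$, such networks exist with weights bounded by $\exp(\varepsilon^{-C})$, for all small $\varepsilon$.
\item[(ii)] For every architecture there is $c>0$ such that, for all small $\varepsilon$, every such network has a weight of magnitude at least $\exp(\varepsilon^{-c})$.
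\end{enumerate}
\end{theorem}

\begin{proof}
(i) Each target is a fixed composition of sums, products, ReLU, $\exp$ and the sigmoid. In \eqref{eq:divide}, take $s$ of order $\varepsilon^{-1/2}$. We then need $\exp$ with relative error $O(\varepsilon)$ on an interval of radius $O(1/\varepsilon)$. Formula \eqref{eq:gelu} supplies it with a parameter of order $\varepsilon^{-3/2}$. We obtain a fixed expression in sums, products, ReLU, $\Phi$ and $\varphi$, with constants at most $\exp(\varepsilon^{-O(1)})$. GELU simulates these operations with weights polynomial in the range and the inverse error, which gives the bound.

(ii) Let $J=[-1,0]$ and let $f$ be the real analytic function equal to $\psi$ on $J$. The function
\[
\mathcal E(W)=\min_{\|\theta\|_\infty\le W}\ \max_{x\in J}|F_\theta(x)-f(x)|
\]
is nonincreasing and is definable in the structure of Lemma~\ref{lem:gauss}. Put $\ell=\log X$. If $\mathcal E(X)\ge\ell^{-n}$ for some integer $n\ge1$, then transfer and o-minimality give $\mathcal E(W)\ge(\log W)^{-n}$ for all large real $W$, which proves (ii). Otherwise there is $\theta$ over $\T$ with
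\begin{equation}\label{eq:flat}
\|\theta\|_\infty\le X,\qquad |F_\theta(x)-f(x)|<\ell^{-n}\quad\text{for all }n\text{ and all real }x\in J .
\end{equation}
We show that $f$ is then a formula in $\Phi$ and $\varphi$ that uses neither division nor $\exp$.

\emph{Step 1: components.}
Let $\fM_0$ be the convex subgroup of monomials between $\ell^{-n}$ and $\ell^n$ for some $n$. A \emph{component} of a series is its subseries on one coset of $\fM_0$. Call a coset \emph{negligible} if its elements are below $X^{-n}$ for all $n$.

Fix a real $x\in J$. Let $R_x$ now be the smallest subring of $\T$ that contains $\Q$, $x$ and the countably many components of the entries of $\theta$, and is closed under $\Phi$ and $\varphi$. Let $S$ consist of the series that are bounded by a power of $X$ and whose components on non-negligible cosets all lie in $R_x$.

By Neumann's lemma in the ordered group $\fM/\fM_0$, each component of a product is a finite sum of products of components. A negligible coset times a polynomially bounded coset is negligible. Hence $S$ is a ring. The same lemma gives the following rule.
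\begin{itemize}
\item[$(*)$] Let $\delta\in S$ have support below $\fM_0$. Let the $a_n\in R_x$ be supported in one common coset that is at most $\fM_0$. If the sum $\sum_n a_n\delta^n$ exists in $\T$, it lies in $S$.
\end{itemize}

\emph{Step 2: $S$ is closed under GELU.}
Let $u\in S$. If $|u|\ge\ell$, then $|\GELU(u)-\ReLU(u)|\le\varphi(u)\le e^{-\ell^2/2}$. The difference is supported on negligible cosets, so $\GELU(u)\in S$.

If $|u|<\ell$, it suffices to show that $\Phi(-v)\in S$ for $v=|u|$. Write $v=v_0+\delta$, where $v_0\in R_x$ is the component on $\fM_0$ and $\delta\in S$ has support below $\fM_0$. If $v_0$ is finite, expand $\Phi$ at $-v_0$. Its derivatives there belong to $R_x$ and are supported in $\fM_0$, so $(*)$ applies. If $v_0$ is infinite, then \eqref{eq:mills} and formal Taylor expansion give
\[
\Phi(-v)=\exp\big(-v_0\delta-\tfrac12\delta^2\big)\sum_{n\ge0}\varphi(v_0)M^{(n)}(v_0)\frac{\delta^n}{n!}.
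\]
The first factor is in $S$ by $(*)$. Since $M'(v)=vM(v)-1$,
\[
\varphi(v_0)M^{(n)}(v_0)\in\Z[v_0]\,\varphi(v_0)+\Z[v_0]\,\Phi(-v_0)\subset R_x .
\]
Each $M^{(n)}(v_0)$ is supported in $\fM_0$. By (T2), $\varphi(v_0)$ is supported in a single coset, which is at most $\fM_0$. So $(*)$ applies to the sum as well.

\emph{Step 3: conclusion.}
We have shown that $F_\theta(x)\in S$. By \eqref{eq:flat}, its component on $\fM_0$ is $f(x)$. Thus $f(x)=g(x,\kappa)$, where $g$ is an expression in rational constants, sums, products, $\Phi$ and $\varphi$, and $\kappa$ is a finite tuple of components of $\theta$. There are countably many pairs $(g,\kappa)$, so one pair works for infinitely many $x$. By o-minimality it works on an interval of $\T$.

By transfer there is a \emph{real} tuple $\kappa$ such that $f=g(\cdot,\kappa)$ on a real subinterval of $J$. This function is entire and has polynomial growth on $\R$, because $\Phi$ and $\varphi$ are entire and bounded on $\R$. But $e^x-1$ does not have polynomial growth, and the other five targets have complex poles. This contradiction proves (ii).
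\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Taxonomies of activations.}
The integral signature of \cite{mali} prompted our question and supplied eight of our eleven activations. It is designed for signal propagation, whereas the simulation order concerns what a network can represent. Theorem~\ref{thm:main} shows that the two classifications cut across each other.

\paragraph{Simulation between activations.}
DasGupta and Schnitger \cite{dasgupta} compared activations under simulations whose size grows with the accuracy, and found large equivalence classes. Telgarsky \cite{telgarsky} related ReLU networks and rational functions with overhead polylogarithmic in the inverse error. The closest work with constant overhead is \cite{zlz}. It proves $\ReLU\preceq\phi$ for a broad class with small explicit constants, and observes that rational activations do not simulate ReLU. The relations among piecewise polynomial activations go back to \cite{gribonval}, and we claim no novelty for the part of \eqref{eq:chain} up to ELU. Approximation rates for smooth activations at constant depth are studied in \cite{liu}.

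\paragraph{Limits at fixed size.}
Non-closedness of sets of networks, and the use of difference quotients to exhibit it, appear in \cite{petersen,mahan}. Specially designed activations approximate every continuous function at fixed size \cite{maiorov,yarotsky}. Yarotsky \cite{yarotsky} showed by counting zeros that most practical activations do not. That argument uses rapidly oscillating targets and does not compare one standard activation with another.

\paragraph{Sources of the method.}
Replacing a limit by parameters in a field of series is standard in border complexity \cite{bcs}. Van den Dries, Macintyre and Marker \cite{dmm97} used logarithmic-exponential series to prove non-definability results. Rolin, Servi and Speissegger \cite{rss} embed Hardy fields of quasianalytic structures into transseries; Lemma~\ref{lem:gauss} is a statement of that kind, assembled from the results cited in its proof. Assigning values to independent exponentials one at a time is a standard device for exponential rings \cite{dries84}. Our addition is to choose the values so that every pole of the simulator cancels while a pole of the target survives.

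\section{Discussion and Conclusion}\label{sec:concl}

We have determined the simulation order on eleven standard activations and on the gated units with $\gcd(A,Q')=1$. The order depends on algebraic structure that is invisible in a plot. GELU and its usual $\tanh$ approximation, for example, lie strictly on opposite sides of the sigmoid.

\paragraph{Design principles.}
\begin{enumerate}
\item \textbf{Transferring theorems.} An approximation bound in terms of width and depth for ELU, TeLU or Swish also holds for Mish, $\tanh$, softplus and GELU, up to constant factors in the size. Lower bounds pass in the opposite direction.
\item \textbf{Choosing a reference activation.} With unrestricted weights, GELU simulates all eight activations of \cite{mali}. With polynomial weights, Mish and $\tanh$ simulate the seven other than GELU, and none of the eight simulates all the others.
\end{enumerate}

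\paragraph{Limitations.}
The separations show that the required size tends to infinity as $\varepsilon\to0$, but they give no rate. The growth is necessarily mild: on a fixed interval, polynomial approximation lets any of our smooth activations approximate any other with size polylogarithmic in $1/\varepsilon$. The order also depends on the architecture having no other nonlinear operation. If division is supplied as a primitive, the levels from ELU to the sigmoid merge. Nothing here concerns optimization or generalization.

\paragraph{Future research directions.}
Three problems remain open: effective lower bounds on the size needed for accuracy $\varepsilon$, the smallest depth of each simulation, and a version of Theorem~\ref{thm:gated} without the coprimality hypothesis.

\end{document}
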